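\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\CR}{cr}

\title{Optimal Causal Discovery via Quantile Cross-Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for telling cause from effect usually place the mechanism in a prescribed class, for instance by requiring its Quantile Partial Effect (QPE) to lie in a known finite span. We show that smoothness can replace such a class when the noise is small, and we determine exactly how hard the problem then is. Let $Y=f(X,\sigma U)$, where $f$ is an arbitrary smooth mechanism. The causal QPE does not depend on $\sigma$. The anticausal QPE has $C^3$ norm at least of order $1/\sigma$, unless the noise is of Pearson type (for light tails, Gaussian) or the cause belongs to an explicit one-parameter family. For regular invertible mechanisms, the squared Hellinger distance to the smooth anticausal models is asymptotically $\sigma^2J\cN/4$. Here $J>0$ is a coordinate-free Fisher information of the cause, and $\cN$ is a Cram\'er--Rao gap of the noise that vanishes exactly on Pearson laws. The best asymptotic error probability from $n$ samples is $\Phi(-\frac12\sigma\sqrt{nJ\cN})$. A test based on cross-ratios of order statistics comes arbitrarily close to it without knowing the mechanism, the noise level or either distribution. The identifiability theorem extends to arbitrary directed acyclic graphs.
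\end{abstract}

\section{Introduction}

Conditional independences determine a causal graph only up to Markov equivalence, and for two variables they say nothing about direction. Functional Causal Models (FCMs) break the tie by restricting the mechanism. It may be linear with non-Gaussian noise \citep{Shimizu2006}, additive \citep{Hoyer2008,Peters2014}, post-nonlinear \citep{Zhang2009} or heteroscedastic \citep{Immer2023}. Some restriction is unavoidable, because any density can be generated in either direction from independent noise \citep{Hyvarinen1999}.

Causal velocity \citep{Xi2025} and the Quantile Partial Effect (QPE) \citep{Chen2026} put these classes in one framework. \citet{Chen2026} prove identifiability when the QPE lies in the span of finitely many known functions and a Wronskian asymmetry condition holds. They close by asking whether the fixed basis can be relaxed, and which information measures are naturally suited to causal discovery.

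The first question matters because a mechanism found in nature has no reason to lie in a prescribed span. One expects only that it is smooth. \citet{Mooij2010} proposed to favor the direction with the smoother mechanism through a Gaussian process prior, but gave no identifiability theorem. The low-noise results of \citet{Daniusis2010} and \citet{Bloebaum2018} allow general regression functions. They postulate that the slope is uncorrelated with the density of the cause, possibly weighted by the noise variance, which a given model need not satisfy. Orderings by Fisher information \citep{Chen2026,Kang2026} rest on inequalities that depend on the units of the variables.

We answer both questions for low-noise models $Y=f(X,\sigma U)$, with no functional form and no such postulate. The noise density may be analytic, for example logistic, Gumbel or a Gaussian mixture.

\textbf{(i)} Outside explicit exceptions, the anticausal mechanism is rougher than the causal one by a factor of order at least $1/\sigma$. A basis of three functions detects this even when the true QPE is not in its span (Theorem~\ref{thm:id}).

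\textbf{(ii)} For regular invertible mechanisms, one observation carries information $\sigma^2J\cN$ about the direction. The factor $J$ depends only on the cause and the mechanism, and $\cN$ only on the noise (Theorem~\ref{thm:dist}).

\textbf{(iii)} For these mechanisms, error probability $\Phi(-z)$ requires
\[
n\approx\frac{4z^2}{\sigma^2J\cN}
\]
observations, and a test that only sorts and averages achieves this, constant included (Theorem~\ref{thm:test}). To our knowledge, this is the first exact efficiency result for causal direction over a nonparametric class of mechanisms.

For several variables, the same roughness gap separates leaves from all other nodes. It identifies the causal orders and the whole Directed Acyclic Graph (DAG) (Theorem~\ref{thm:dag}). All proofs are in the appendices.

\section{Preliminaries}

\paragraph{Notation and General Assumptions}
Smooth means $C^\infty$. In the true model, the densities of causes and noises are smooth and positive on $\R$. We write $H^2(\PP,\QQ)=\int(\sqrt{d\PP}-\sqrt{d\QQ})^2$, and $\Phi$ is the standard normal distribution function. Constants $c,C$ may depend on the model, but not on the noise level $\sigma\in(0,1]$ or the sample size $n$.

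\paragraph{Mechanisms and QPE}
A \emph{mechanism} is a smooth function $f(\bm x,e)$ such that $\partial_ef>0$ and each $f(\bm x,\cdot)$ maps $\R$ onto $\R$. Let $g(\bm x,\cdot)$ be the inverse of $f(\bm x,\cdot)$. The QPE $\bm\psi_{Y\mid\bm X}(y\mid\bm x)$ is the gradient of the conditional quantile surface through $(\bm x,y)$. If $Y=f(\bm X,E)$ with $E$ independent of $\bm X$, these surfaces are $\bm x\mapsto f(\bm x,e)$. Hence \citep{Xi2025,Chen2026}
\begin{equation}\label{eq:qpe}
\bm\psi_{Y\mid\bm X}(y\mid\bm x)=(\nabla_{\bm x}f)(\bm x,g(\bm x,y)),\qquad
\nabla_{\bm x}p_{Y\mid\bm X}+\partial_y\big(\bm\psi_{Y\mid\bm X}\,p_{Y\mid\bm X}\big)=0 .
\end{equation}
The \emph{roughness} $\|\bm\psi\|_K$ is the $C^3$ norm of the QPE on a compact set $K$. It depends on the mechanism and not on the law of the noise. If a conditional law is not generated by any mechanism, its roughness is $\infty$ by convention.

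\paragraph{Low-Noise Models}
Let $\PP_\sigma$ be the law of $(X,Y)$ when
\begin{equation}\label{eq:model}
Y=f(X,\sigma U),\qquad X\sim p\ \text{ and }\ U\sim q\ \text{ are independent}.
\end{equation}
Put $m(x)=f(x,0)$ and $b(x)=\partial_ef(x,0)$. We abbreviate the causal QPE $\psi_{Y\mid X}$ to $\psi$, and the anticausal QPE $\psi_{X\mid Y}$ to $\chi_\sigma$. By \eqref{eq:qpe}, $\psi$ is the same for all $\sigma$.

\paragraph{Stein Operator and Pearson Laws}
Let $s=q'/q$ be the score of the noise and $\cD v=v'+sv=(vq)'/q$ its Stein operator. A \emph{quadratic} is a polynomial of degree at most two. The density $q$ is \emph{Pearson} if $Ps$ is affine for some nonzero quadratic $P$. The smooth positive Pearson densities on $\R$ are the Gaussians and those of type IV, which include Student's $t$ and have polynomial tails. So if $U$ has all moments, non-Pearson simply means non-Gaussian.

\section{QPE without a Finite Span}\label{sec:id}

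\subsection{Cross-Ratios of Conditional Quantiles}

The cross-ratio of $z_1<z_2<z_3<z_4$ is
\[
\CR(\bm z)=\frac{(z_2-z_1)(z_4-z_3)}{(z_3-z_1)(z_4-z_2)}\in(0,1).
\]
It is classical that cross-ratios are preserved by the flows of quadratic vector fields \citep{Ovsienko2005}; see \citet{McCullagh1996} for a statistical use of this projective invariance. We need a quantitative form. Square brackets denote divided differences.

\begin{lemma}[Drift of the Cross-Ratio]\label{lem:cr}
For every function $v$,
\begin{equation}\label{eq:drift}
\sum_{j=1}^4\partial_j\CR(\bm z)\,v(z_j)=\CR(\bm z)\,(z_3-z_2)(z_4-z_1)\,v[z_1,z_2,z_3,z_4].
\end{equation}
For every mechanism $f$, uniformly over $x$ in a compact set and $e_1<\dots<e_4$,
\begin{equation}\label{eq:distort}
\big|\CR\big(f(x,e_1),\dots,f(x,e_4)\big)-\CR(\bm e)\big|\le C\min\big(1,\max\nolimits_je_j^2\big).
\end{equation}
\end{lemma}

Thus the cross-ratio of four conditional quantiles of the effect is constant up to $O(\sigma^2)$, whatever the mechanism. In the anticausal direction we will find variation of order $\sigma$.

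\subsection{Cause-Effect Identifiability for Arbitrary Smooth Mechanisms}

Define
\[
t(x)=\int_0^x\frac{m'}{b},\qquad\text{and, where }m'\ne0,\qquad\kappa=\frac1p\Big(\frac{p\,b}{m'}\Big)'.
\]
In the coordinate $t$, a small change of the cause has the same effect on $Y$ as an equal change of the noise. If $m'$ has no zero, $\kappa$ is the score function of $t(X)$.

\begin{assumption}\label{as:cause}
There is a point $x_0$ with $m'(x_0)\ne0$ and $\kappa'(x_0)\ne0$.
\end{assumption}

\begin{proposition}\label{prop:cause}
If $m$ is not constant and Assumption~\ref{as:cause} fails, then $m'$ has no zero, and $t(X)$ has a density proportional to $e^{at}$ on the interval $t(\R)$ for some $a\in\R$.
\end{proposition}

So for each such mechanism the assumption excludes at most a one-parameter family of causes. It excludes none if $m$ has a critical point or $t(\R)=\R$.

\begin{theorem}[Identifiability from Smoothness]\label{thm:id}
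Let Assumption~\ref{as:cause} hold, let $q$ be non-Pearson, and put $y_0=m(x_0)$.

\textbf{(i)} For every compact neighborhood $K$ of $(x_0,y_0)$ there are $c,C>0$ such that, for all small $\sigma$,
\[
\|\psi\|_K\le C,\qquad\|\chi_\sigma\|_K\ge c/\sigma .
\]

\textbf{(ii)} Let $\bm\phi$ be any three smooth functions whose Wronskian has no zero, and suppose that $\chi_\sigma$ is smooth. For every large $R$ there are $c,C>0$ such that, for all small $\sigma$,
\[
\inf_{v\in\mathrm{span}(\bm\phi)}\ \sup_{|y-y_0|\le R\sigma}|\psi(y\mid x_0)-v(y)|\le C\sigma^3,\qquad
\inf_{v\in\mathrm{span}(\bm\phi)}\ \sup_{|x-x_0|\le R\sigma}|\chi_\sigma(x\mid y_0)-v(x)|\ge c\,\sigma^2 .
\]
\end{theorem}

By (i), every fixed bound on the roughness rules out the anticausal model once the noise is small enough. Part (ii) shows that the comparison of basis fits proposed by \citet{Chen2026} does not need a correct basis. The argument does need a third function. For the basis $(1,y)$ of heteroscedastic models, the causal error is itself of order $\sigma^2$ wherever $\partial_y^2\psi\ne0$.

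Informally, the reason is the following. Conditioning on $Y=m(x)$ tilts the noise density by a factor close to $1-\sigma\kappa(x)u$. This moves the quantile at $u$ by about $-\sigma\kappa(x)\tau(u)$, where $\tau$ is the Stein kernel of $q$. At this order, a smooth mechanism can displace quantiles only by a quadratic. The Stein kernel is quadratic precisely for Pearson laws \citep{Stein1986}.

\section{Fisher Information for Bivariate Causal Discovery}\label{sec:info}

\subsection{The Distance to the Anticausal Models}

We now ask how much data the asymmetry requires. If $m$ is not injective, the cause cannot be recovered from the effect even without noise, and there are direct ways to exploit this \citep[e.g.,][]{Daniusis2026}. We treat the invertible case, where the asymmetry vanishes with the noise.

\begin{assumption}\label{as:reg}
\textbf{(i)} For $e$ near $0$, the map $f(\cdot,e)$ is a diffeomorphism of $\R$. If $k(\cdot,e)$ is the density of $f(X,e)$, then $e\mapsto\sqrt{k(\cdot,e)}\in L^2(\R)$ is differentiable at $0$. \textbf{(ii)} $\E U=0$ and $\E[U^2+(1+U^4)s(U)^2]<\infty$.
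\end{assumption}

Differentiability in (i) is the usual regularity condition of likelihood theory. It follows if the Fisher information of $k(\cdot,e)$ is finite and continuous \citep[Lemma 7.6]{vdV1998}. For example, (i) holds if $X$ is Gaussian and, for small $|e|$, the first and second derivatives of $f$ are bounded and $|\partial_xf|$ is bounded away from zero.

\begin{definition}[Information Factors]
\[
J=\E\big[\kappa(X)^2\big],\qquad \cN=\min_{P\text{ quadratic}}\E\big[(U+\cD P(U))^2\big].
\]
\end{definition}

The factor $J$ is the Fisher information of $t(X)$. It is unchanged by diffeomorphisms of $X$ or of $Y$. If only constant $P$ were allowed, the minimum defining $\cN$ would be $\mathrm{Var}(U)-1/\E[s(U)^2]$, the gap in the Cram\'er--Rao inequality. So $\cN$ is the corresponding gap for the projective group in place of the translations.

\begin{proposition}\label{prop:factors}
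Under Assumption~\ref{as:reg}, $0<J<\infty$, and $\cN=0$ if and only if $q$ is Pearson.
\end{proposition}

\begin{definition}[Anticausal Family]
An \emph{anticausal family} consists of laws $\QQ_\sigma$ generated by $X=\tilde f_\sigma(Y,E)$. Here $Y$ and $E$ are independent with arbitrary densities, which may depend on $\sigma$. The $\tilde f_\sigma$ are mechanisms whose QPEs have roughness $o(1/\sigma)$ on every compact set.
\end{definition}

The competing model may thus be far rougher than the true one. Some bound is necessary, since $\PP_\sigma$ itself has an anticausal representation.

\begin{theorem}[Information about the Direction]\label{thm:dist}
Let Assumption~\ref{as:reg} hold.

\textbf{(i)} Every anticausal family satisfies
$\displaystyle\liminf_{\sigma\to0}\ \sigma^{-2}H^2(\PP_\sigma,\QQ_\sigma)\ge\tfrac14J\cN$.

\textbf{(ii)} For every $\varepsilon>0$ there is an anticausal family, with roughness $O(1)$ on every compact set, such that
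$\displaystyle\lim_{\sigma\to0}\ \sigma^{-2}H^2(\PP_\sigma,\QQ_\sigma)\le\tfrac14(J\cN+\varepsilon)$.
\end{theorem}

\subsection{The Cross-Ratio Test}

Observations with neighboring values of the cause have nearly the same conditional law. By \eqref{eq:distort}, the cross-ratios of their effects are almost free of the mechanism, so the mechanism need not be estimated. Algorithm~\ref{alg:cr} measures how much these cross-ratios vary along the candidate cause. For fixed parameters it takes $O(n\log n)$ time.

\begin{algorithm}[ht]
\caption{Cross-Ratio Test}\label{alg:cr}
\begin{algorithmic}
\STATE {\bfseries Input:} $n$ observations, a power of two $M\ge8$, and an integer $r\ge1$.
\STATE Set $\ell=Mr-1$. Discard the last few observations so that $n=M\ell N$ with $N$ an integer.
\FOR{$(T,R)\in\{(X,Y),(Y,X)\}$}
\STATE Sort by $T$. Cut the sample into $M$ consecutive bins, each made of $N$ consecutive blocks of size $\ell$.
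\STATE Drop the first and last bins. In each remaining block, sort the responses as $R_{(1)}<\dots<R_{(\ell)}$ and set
\[
Z=\Big(\CR\big(R_{(ir)},R_{((i+1)r)},R_{((i+2)r)},R_{((i+3)r)}\big)\Big)_{i=1}^{M-4}.
\]
\STATE Let $\bar Z_j$ be the mean of $Z$ in bin $j$. Let $\bar Z,\hat\Sigma$ be its mean and covariance over all remaining blocks.
\STATE $W_{T\to R}\gets N\sum_{j=2}^{M-1}(\bar Z_j-\bar Z)^\intercal\hat\Sigma^{+}(\bar Z_j-\bar Z)$, where $\hat\Sigma^+$ is the pseudoinverse.
\ENDFOR
\STATE {\bfseries return} the direction with the smaller $W$.
\end{algorithmic}
\end{algorithm}

A decision rule errs if it returns $Y\to X$ under $\PP_\sigma$, or $X\to Y$ under $\QQ_\sigma$.

\begin{theorem}[Optimal Error Probability]\label{thm:test}
Let Assumption~\ref{as:reg} hold. Take $n$ independent observations, where $\sigma=\sigma_n\to0$ and $n\sigma^2\to\lambda\in(0,\infty]$. Fix $\varepsilon>0$, and let $\QQ_\sigma$ be the family constructed for Theorem~\ref{thm:dist}(ii).

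\textbf{(i)} If $\lambda<\infty$, then for every decision rule the average of the two error probabilities has lower limit at least $\Phi\big(-\frac12\sqrt{\lambda(J\cN+\varepsilon)}\big)$. This holds even if the rule knows both laws.

\textbf{(ii)} If $\lambda<\infty$ and $\cN>0$, then under both $\PP_\sigma$ and $\QQ_\sigma$,
\[
\limsup_{M\to\infty}\ \limsup_{r\to\infty}\ \limsup_{n\to\infty}\ \Pr(\text{Algorithm~\ref{alg:cr} errs})\le\Phi\big(-\tfrac12\sqrt{\lambda J\cN}\big).
\]

\textbf{(iii)} If $\lambda=\infty$ and $\cN>0$, then for every large $M$ and every $r$ that is large given $M$, the error probability of Algorithm~\ref{alg:cr} under $\PP_\sigma$ tends to $0$.
\end{theorem}

The algorithm treats the two variables symmetrically, so the same guarantees apply when $Y$ is the cause. It is efficient because its two statistics share the same sampling noise in the limit. They behave like $|G|^2$ and $|G+\mu|^2$ for one standard Gaussian vector $G$. Comparing them is the likelihood ratio test for the shift $\mu$, although $\mu$ is unknown.

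\section{QPE Roughness for Multivariate Causal Discovery}\label{sec:dag}

Let $\mathcal G$ be a DAG on $\{1,\dots,d\}$. Each root has a density $p_i$, and each other node satisfies $X_i=f_i(\bm X_{\mathrm{pa}(i)},\sigma U_i)$ for a mechanism $f_i$. The roots and the noises $U_i\sim q_i$ are jointly independent. Let $\mathcal M\subset\R^d$ be the set of solutions of these equations at $\sigma=0$.

\begin{assumption}\label{as:dag}
\textbf{(i)} No $q_i$ is Pearson. \textbf{(ii)} For every edge $j\to i$, the derivative $\partial_{x_j}f_i(\cdot,0)$ is nonzero on a dense subset of $\mathcal M$. \textbf{(iii)} If $j$ is a root and the edge $j\to i$ is the only directed path from $j$ to $i$, then $(p_j,f_i)$ satisfies Assumption~\ref{as:cause} when the other parents of $i$ are frozen at some point of $\mathcal M$.
\end{assumption}

For analytic mechanisms, (ii) says only that each edge has some effect in the noiseless system. Proposition~\ref{prop:cause} describes the exceptions to (iii). We call a set of nodes \emph{ancestral} if it contains the parents of its members.

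\begin{theorem}[Identifiability of the DAG]\label{thm:dag}
Let Assumption~\ref{as:dag} hold. For every large $L$ there are $c,C>0$ such that, for all small $\sigma$, every ancestral set $A$ and every $j\in A$,
\[
\big\|\bm\psi_{X_j\mid\bm X_{A\setminus j}}\big\|_{[-L,L]^A}\quad
\begin{cases}\le C&\text{if $j$ has no child in $A$},\\ \ge c/\sigma&\text{otherwise}.\end{cases}
\]
Consequently, in a causal order the QPE of every variable given its predecessors has roughness at most $C$. In any other order, one of these QPEs has roughness at least $c/\sigma$.
\end{theorem}

The usual removal of leaves \citep{Rolland2022,Chen2026} therefore finds a causal order if each step removes the variable with the least rough QPE. Given the order, the parents of a node are the predecessors whose QPE component is not identically zero. This determines $\mathcal G$.

\section{Conclusion}

At low noise, smoothness of the mechanism can replace the finite-span assumption. For regular invertible mechanisms, the information about causal direction is $\sigma^2J\cN$ per observation, and cross-ratios of order statistics extract all of it. The results assume scalar monotone noise and no hidden confounding. They are asymptotic in $\sigma$, with thresholds that depend on the model, and we report no experiments. The multivariate theorem concerns the population law. Its sample complexity remains open, as does the exact rate for Pearson noise, where Theorem~\ref{thm:test}(i) shows that $O(\sigma^{-2})$ observations do not suffice.

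\begin{thebibliography}{99}\small
\bibitem[Bl\"obaum et~al.(2018)]{Bloebaum2018} P.~Bl\"obaum, D.~Janzing, T.~Washio, S.~Shimizu, and B.~Sch\"olkopf. Cause-effect inference by comparing regression errors. \emph{AISTATS}, 2018.
\bibitem[Chen et~al.(2026)]{Chen2026} Y.~Chen, X.~Sun, and D.~Du. Causal discovery via quantile partial effect. \emph{ICLR}, 2026. arXiv:2509.12981.
\bibitem[Daniu\v{s}is(2026)]{Daniusis2026} P.~Daniu\v{s}is. Graph Dirichlet energy for fitting-free bivariate causal inference. arXiv:2610.21892, 2026.
\bibitem[Daniu\v{s}is et~al.(2010)]{Daniusis2010} P.~Daniu\v{s}is, D.~Janzing, J.~Mooij, J.~Zscheischler, B.~Steudel, K.~Zhang, and B.~Sch\"olkopf. Inferring deterministic causal relations. \emph{UAI}, 2010.
\bibitem[Hoyer et~al.(2008)]{Hoyer2008} P.~Hoyer, D.~Janzing, J.~Mooij, J.~Peters, and B.~Sch\"olkopf. Nonlinear causal discovery with additive noise models. \emph{NeurIPS}, 2008.
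\bibitem[Hyv\"arinen and Pajunen(1999)]{Hyvarinen1999} A.~Hyv\"arinen and P.~Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. \emph{Neural Networks}, 12, 1999.
\bibitem[Immer et~al.(2023)]{Immer2023} A.~Immer, C.~Schultheiss, J.~Vogt, B.~Sch\"olkopf, P.~B\"uhlmann, and A.~Marx. On the identifiability and estimation of causal location-scale noise models. \emph{ICML}, 2023.
\bibitem[Kang et~al.(2026)]{Kang2026} B.~Kang, D.~Lee, E.~Song, and G.~Park. Local Fisher information enables sparse causal discovery. arXiv:2610.04291, 2026.
\bibitem[McCullagh(1996)]{McCullagh1996} P.~McCullagh. M\"obius transformation and Cauchy parameter estimation. \emph{Annals of Statistics}, 24, 1996.
\bibitem[Mooij et~al.(2010)]{Mooij2010} J.~Mooij, O.~Stegle, D.~Janzing, K.~Zhang, and B.~Sch\"olkopf. Probabilistic latent variable models for distinguishing between cause and effect. \emph{NeurIPS}, 2010.
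\bibitem[Ovsienko and Tabachnikov(2005)]{Ovsienko2005} V.~Ovsienko and S.~Tabachnikov. \emph{Projective Differential Geometry Old and New}. Cambridge University Press, 2005.
\bibitem[Peters et~al.(2014)]{Peters2014} J.~Peters, J.~Mooij, D.~Janzing, and B.~Sch\"olkopf. Causal discovery with continuous additive noise models. \emph{JMLR}, 15, 2014.
\bibitem[Rolland et~al.(2022)]{Rolland2022} P.~Rolland, V.~Cevher, M.~Kleindessner, C.~Russell, D.~Janzing, B.~Sch\"olkopf, and F.~Locatello. Score matching enables causal discovery of nonlinear additive noise models. \emph{ICML}, 2022.
\bibitem[Shimizu et~al.(2006)]{Shimizu2006} S.~Shimizu, P.~Hoyer, A.~Hyv\"arinen, and A.~Kerminen. A linear non-Gaussian acyclic model for causal discovery. \emph{JMLR}, 7, 2006.
\bibitem[Stein(1986)]{Stein1986} C.~Stein. \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, 1986.
\bibitem[van~der Vaart(1998)]{vdV1998} A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
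\bibitem[Xi et~al.(2025)]{Xi2025} J.~Xi, H.~Dance, P.~Orbanz, and B.~Bloem-Reddy. Distinguishing cause from effect with causal velocity models. \emph{ICML}, 2025.
\bibitem[Zhang and Hyv\"arinen(2009)]{Zhang2009} K.~Zhang and A.~Hyv\"arinen. On the identifiability of the post-nonlinear causal model. \emph{UAI}, 2009.
\end{thebibliography}

\appendix

\section{Discussion on Cross-Ratios and Identifiability}

\subsection{Proofs for Section~\ref{sec:id}}

\begin{proof}[Proof of Lemma~\ref{lem:cr}]
The derivative of $\log\CR$ in the direction $(v(z_j))_j$ is
\[
v[z_1,z_2]-v[z_1,z_3]+v[z_3,z_4]-v[z_2,z_4]=(z_3-z_2)\big(v[z_2,z_3,z_4]-v[z_1,z_2,z_3]\big).
\]
This gives \eqref{eq:drift}. For smooth $v$, its right side is at most $(z_4-z_1)^2\sup_{[z_1,z_4]}|v'''|$ in absolute value.

The bound \eqref{eq:distort} is trivial if $\max|e_j|>1$. Otherwise, move the four points along $e\mapsto(1-a)e+af(x,e)$ for $a\in[0,1]$. This is a smooth family of increasing diffeomorphisms, so its velocity field has bounded third derivative on the relevant compact set. The points stay within $C\max|e_j|$ of each other. Integrating \eqref{eq:drift} over $a$ proves the bound.
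\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cause}]
On a component $I$ of $\{m'\ne0\}$, the function $\kappa$ equals a constant $a$. Then $(pb/m')'=ap$, so $pb/m'$ is bounded on $I$. At a finite endpoint of $I$ we would have $m'\to0$ and $pb>0$, so $I=\R$. The density of $t(X)$ at $t(x)$ is $pb/|m'|$. Its logarithmic derivative with respect to $t$ is $\kappa=a$.
\end{proof}

Let $p_\sigma$ be the joint density in \eqref{eq:model}. By \eqref{eq:qpe}, a smooth anticausal QPE solves
\begin{equation}\label{eq:back}
\partial_yp_\sigma+\partial_x(\chi_\sigma p_\sigma)=\nu_\sigma(y)\,p_\sigma
\end{equation}
for some function $\nu_\sigma$, namely the score of $Y$.

\begin{lemma}[Local Rigidity]\label{lem:rigid}
Let $x_0$ be as in Assumption~\ref{as:cause}, and let $\chi_\sigma$ solve \eqref{eq:back} along a sequence $\sigma\to0$. Let $\vartheta_\sigma$ be smooth functions, and put $B_\sigma=1+\sum_{i=0}^2|\vartheta_\sigma^{(i)}(x_0)|$. Suppose that for every $R$, uniformly on $|x-x_0|\le R\sigma$,
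\[
\chi_\sigma(x\mid y_0)-\vartheta_\sigma(x)=o(\sigma^2),\qquad\sigma\,\vartheta_\sigma'''(x)=o(B_\sigma).
\]
Then $q$ is Pearson.
\end{lemma}

\begin{proof}
Near $(x_0,y_0)$, use the coordinates $y$ and $e=g(x,y)$, and write $x=h(y,e)$. This is possible because $m'(x_0)\ne0$. The density in these coordinates is $q_\sigma(e)k(y,e)$, where $q_\sigma$ is the density of $\sigma U$ and $k=p(h)|h_y|$. Since $\partial_e(p(h)h_y)=\partial_y(p(h)h_e)$ and $h_e(m(x),0)=-b(x)/m'(x)$, we have
\begin{equation}\label{eq:score}
\partial_e\log k(m(x),0)=-\kappa(x).
\end{equation}
Hence $\gamma=\partial_y\partial_e\log k(y_0,0)$ is nonzero.

Equation~\eqref{eq:back} says that $\partial_y+\chi_\sigma\partial_x$ has divergence $\nu_\sigma$ with respect to $\PP_\sigma$. In the new coordinates this vector field is $\partial_y+w\partial_e$ with $w=g_y+g_x\chi_\sigma$. Therefore $\partial_e(wkq_\sigma)=(\nu_\sigma k-k_y)q_\sigma$. Put
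\[
v_\sigma(u)=\sigma^{-2}(wk)(y_0,\sigma u),\qquad\beta_\sigma=\sigma^{-1}\big(\nu_\sigma(y_0)-\partial_y\log k(y_0,0)\big).
\]
Then, locally uniformly in $u$,
\begin{equation}\label{eq:zoom}
(v_\sigma q)'(u)=k(y_0,\sigma u)\,\big(\beta_\sigma-\gamma u+O(\sigma)\big)\,q(u).
\end{equation}

Let $\omega_\sigma(e)$ be $(wk)(y_0,e)$ with $\chi_\sigma$ replaced by $\vartheta_\sigma$. On each window $|x-x_0|\le R\sigma$, the derivatives of $\vartheta_\sigma$ of order at most two are $O(B_\sigma)$. So $\sigma\omega_\sigma'''(\sigma u)=o(B_\sigma)$ locally uniformly in $u$. Let $P_\sigma$ be the quadratic Taylor polynomial at $0$ of $u\mapsto\sigma^{-2}\omega_\sigma(\sigma u)$. It follows that $v_\sigma=P_\sigma+o(B_\sigma)$ locally uniformly.

Since $k$, $g_x$ and $h_e$ are nonzero, the 2-jet of $\omega_\sigma$ at $0$ is a fixed invertible affine function of the 2-jet of $\vartheta_\sigma$ at $x_0$. Thus $B_\sigma\le C(1+|P_\sigma|)$, where $|P_\sigma|$ is the norm of the coefficients. Along a subsequence,
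\[
\frac{(1,P_\sigma,\beta_\sigma)}{1+|P_\sigma|+|\beta_\sigma|}\longrightarrow(a,P,\beta)\ne0.
\]
Divide \eqref{eq:zoom} by the same denominator and take the limit in distributions. This gives $(Pq)'=k(y_0,0)(\beta-a\gamma u)q$. If $P=0$, then $a=\beta=0$, which is impossible. So $P\ne0$ and $Ps$ is affine.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
\textbf{(i)} The upper bound follows from \eqref{eq:qpe}. If the lower bound fails, then $\sigma\|\chi_\sigma\|_K\to0$ along a sequence. Lemma~\ref{lem:rigid} with $\vartheta_\sigma=\chi_\sigma(\cdot\mid y_0)$ gives a contradiction.

\textbf{(ii)} By the Wronskian condition, each 2-jet at a given point belongs to exactly one element of $\mathrm{span}(\bm\phi)$. Matching the 2-jet of $\psi(\cdot\mid x_0)$ at $y_0$ gives the upper bound. The anticausal error increases with $R$, so it suffices to prove the lower bound for one $R$. If it fails for all $R$, a diagonal choice gives a sequence $\sigma\to0$ and $\vartheta_\sigma\in\mathrm{span}(\bm\phi)$ satisfying the first hypothesis of Lemma~\ref{lem:rigid}. The second holds because $|\vartheta_\sigma'''|\le CB_\sigma$ near $x_0$. This is again a contradiction.
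\end{proof}

\section{Discussion on Information and Efficiency}

Assumption~\ref{as:reg} holds throughout this appendix. Replacing $X$ by $-X$ changes neither the claims nor the statistics $W$, so we assume $m'<0$. Fix a smooth cutoff $0\le\theta\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

\subsection{Anticausal Coordinates and Influence Functions}

Choose $\eta>0$ so that $f(\cdot,e)$ has a smooth inverse $h(\cdot,e)$ for $|e|<3\eta$. Then $h_e>0$. Replace $h_e$ by $\theta(e/\eta)h_e+1-\theta(e/\eta)$ and integrate from $e=0$. This turns $h$ into a mechanism and leaves it unchanged for $|e|\le\eta$. Define $V$ by
\[
X=h(Y,\sigma V).
\]
The map $(x,y)\mapsto(y,v)$ is a diffeomorphism, and we use the same symbol for a law in both coordinate systems.

Under $\PP_\sigma$, the events $|\sigma U|\le\eta$ and $|\sigma V|\le\eta$ coincide, and $V=U$ on them. There $(Y,V)$ has density $k(y,\sigma v)q(v)$. The complement has probability $o(\sigma^2)$ because $\E U^2<\infty$.

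Put $k_0=k(\cdot,0)$, $S=\partial_e\log k(\cdot,0)$ and $\PP_0=k_0\otimes q$. Differentiability in $L^2$ and \eqref{eq:score} give $\int Sk_0=0$ and $\int S^2k_0=J<\infty$. The $L^2$ norm of $\sqrt{k(\cdot,e)}-\sqrt{k_0}(1+eS/2)$ is $o(e)$, and is at most $C|e|$ for $|e|\le\eta$. By dominated convergence,
\begin{equation}\label{eq:P}
\sqrt{d\PP_\sigma/d\PP_0}=1+\tfrac\sigma2\,S(y)\,v+o(\sigma)\quad\text{in }L^2(\PP_0).
\end{equation}

Suppose that a law $\QQ$ has density $\pi(y)\rho_y(v)$, and put $d(y)=H(\rho_y,q)$. The triangle inequality and the bound $H(\pi,k_0)\le H(\QQ,\PP_0)$ give
\begin{equation}\label{eq:cond}
\int d^2\,\pi\le4H^2(\QQ,\PP_0),\qquad\int d^2\,k_0\le4H^2(\QQ,\PP_0).
\end{equation}

For every quadratic $P$ we have $\cD P\in L^2(q)$. Both $Pq$ and $(Pq)'$ are integrable, so $Pq$ vanishes at $\pm\infty$ and $\E\,\cD P(U)=0$.

\begin{proof}[Proof of Proposition~\ref{prop:factors}]
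The derivative of $\Pr(f(X,e)\le y)$ at $e=0$ equals $\int_{-\infty}^ySk_0$. It also equals $-p(h)h_e\ne0$. Hence $J>0$. If $\cN=0$, then $\cD P=-u$ for some quadratic $P$, so $q$ is Pearson. Conversely, if $q$ is Pearson, then $\cD P$ is affine and centered for some $P\ne0$, so $\cD P=au$. Here $a\ne0$, since a density proportional to $1/P$ cannot have finite variance. Thus $\cN=0$.
\end{proof}

Let $F$ be the distribution function of $U$. The influence function of the cross-ratio of the quantiles $u_1<\dots<u_4$ is
\[
\iota_{\bm u}(v)=\sum_{j=1}^4\partial_j\CR(\bm u)\,\frac{F(u_j)-\bm1\{v\le u_j\}}{q(u_j)}.
\]
It is bounded and centered. Let $\bm\iota_M$ list these functions for the $M-4$ consecutive quadruples of the grid $\{F^{-1}(j/M):0<j<M\}$. They are linearly independent, because each has a jump at a new grid point. Let $\mathcal V_M\subset L^2(q)$ be their span, and let $\cN_M$ be the squared norm of the projection of $U$ onto $\mathcal V_M$.

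\begin{lemma}[Completeness of Cross-Ratios]\label{lem:complete}
A centered $\xi\in L^2(q)$ is orthogonal to every $\mathcal V_M$ if and only if $\xi=-\cD P$ for a quadratic $P$. Moreover, $\cN_M\to\cN$ along powers of two.
\end{lemma}

\begin{proof}
Put $\tau_\xi(u)=-q(u)^{-1}\int_{-\infty}^u\xi q$. Then $\E[\xi\iota_{\bm u}]=\sum_j\partial_j\CR(\bm u)\tau_\xi(u_j)$. By \eqref{eq:drift}, this is a nonzero multiple of $\tau_\xi[u_1,\dots,u_4]$. So $\xi\perp\mathcal V_M$ exactly when $\tau_\xi$ agrees with a quadratic on the grid. The grids are nested, hence so are the spaces. The union of the grids is dense and $\tau_\xi$ is continuous. Thus $\xi$ is orthogonal to all the spaces exactly when $\tau_\xi$ is a quadratic $P$, that is, when $\xi=-\cD P$. The projections of $U$ therefore converge to its component orthogonal to all $\cD P$, whose squared norm is $\cN$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dist}}

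\begin{proof}[Proof of (i)]
We may pass to a sequence along which $H(\PP_\sigma,\QQ_\sigma)/\sigma$ converges to its lower limit, and assume that this limit is finite. Then $H(\QQ_\sigma,\PP_0)=O(\sigma)$ by \eqref{eq:P}. Define $\pi$, $\rho_y$ and $d$ for $\QQ_\sigma$ as above. The mechanism $\tilde f_\sigma$ specifies $\rho_y$ for every $y$. Both integrals in \eqref{eq:cond} are $O(\sigma^2)$.

Fix a compact interval $I$ and points $u_1<\dots<u_4$. Let $e_j$ be an $F(u_j)$-quantile of $E$, and write
\[
x_j(y)=\tilde f_\sigma(y,e_j)=h(y,\sigma v_j(y)).
\]
Then $\int_{-\infty}^{v_j}\rho_y=F(u_j)$, so $|F(v_j)-F(u_j)|\le d(y)$. Hence there is $d_0>0$ such that $|v_j-u_j|\le Cd(y)$ whenever $d(y)\le d_0$. Call such $y\in I$ good.

\emph{Step 1: the cross-ratio is nearly constant.} The points of $I$ that are not good have Lebesgue measure $O(\sigma^2)$. So every point of $I$ is within $O(\sigma^2)$ of a good one. At good points, $|x_j(y)-h(y,0)|\le C\sigma$. The slope of $x_j$ is the QPE of $\tilde f_\sigma$, which is $o(1/\sigma)$ while the curve stays in the compact set $\{y\in I,\ |x-h(y,0)|\le1\}$. Therefore $|x_j(y)-h(y,0)|\le C\sigma$ on all of $I$. By \eqref{eq:drift}, the derivative of $\CR(\bm x(y))$ is $O(\sigma^2)\,o(1/\sigma)$. Thus, for some constant $c_\sigma$,
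\begin{equation}\label{eq:flat}
\CR(\bm x(y))=c_\sigma+o(\sigma)\quad\text{uniformly on }I.
\end{equation}

\emph{Step 2: linearization.} At a good point,
\[
0=\int_{-\infty}^{u_j}(\rho_y-q)+\int_{u_j}^{v_j}q+\int_{u_j}^{v_j}(\rho_y-q).
\]
The second term is $q(u_j)(v_j-u_j)+O(d^2)$. The third is $O(d^{3/2})$, by Cauchy--Schwarz and the inequality $|\rho-q|\le2\sqrt q\,|\sqrt\rho-\sqrt q|+(\sqrt\rho-\sqrt q)^2$. Solve for $v_j-u_j$ and apply \eqref{eq:distort} to $h$. The result is
\begin{equation}\label{eq:lin}
\CR(\bm x(y))=\CR(\bm u)+\int\iota_{\bm u}\rho_y+O\big(\sigma^2+d(y)^{3/2}\big).
\end{equation}
This also holds at the other points of $I$, where $d>d_0$ and all terms are bounded.

\emph{Step 3: a separating statistic.} Let $a$ be bounded and supported in $I$, with $\int ak_0=0$. Integrate \eqref{eq:flat} and \eqref{eq:lin} against $ak_0$. Since $\int d^{3/2}k_0=O(\sigma^{3/2})$, we get
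\[
\int a(y)k_0(y)\Big(\int\iota_{\bm u}\rho_y\Big)dy=o(\sigma).
\]
Replacing $k_0$ by $\pi$ changes this by at most $C\int d\,|k_0-\pi|$, which is $O(\sigma^2)$ by Cauchy--Schwarz and \eqref{eq:cond}. So for $\iota\in\mathcal V_M$, the statistic $\Gamma=a(Y)\iota(V)$ has mean $o(\sigma)$ under $\QQ_\sigma$. By \eqref{eq:P}, its mean under $\PP_\sigma$ is $\sigma\langle a,S\rangle\langle\iota,U\rangle+o(\sigma)$, with inner products in $L^2(k_0)$ and $L^2(q)$. On the other hand,
\[
|\E_{\PP_\sigma}\Gamma-\E_{\QQ_\sigma}\Gamma|\le H(\PP_\sigma,\QQ_\sigma)\Big(\sqrt{\E_{\PP_\sigma}\Gamma^2}+\sqrt{\E_{\QQ_\sigma}\Gamma^2}\Big)=H(\PP_\sigma,\QQ_\sigma)\big(2\|a\|\|\iota\|+o(1)\big).
\]
Take for $\iota$ the projection of $U$ onto $\mathcal V_M$. As $S$ is centered, we can let $a$ approach $S$ by enlarging $I$. This gives $\liminf H/\sigma\ge\frac12\sqrt{J\cN_M}$. Lemma~\ref{lem:complete} completes the proof.
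\end{proof}

\begin{proof}[Proof of (ii)]
Let $P$ attain the minimum defining $\cN$, and put $\xi=-\cD P$. Then $U-\xi\perp\xi$ and $\|U-\xi\|^2=\cN$. The vector fields $w_\sigma(e)=\sigma^2P(e/\sigma)\theta(e)$ have derivatives of every order bounded uniformly in $\sigma$, because $P$ is quadratic. Let $\Psi_t$ be the flow of $w_\sigma$. For a smooth compactly supported $a$, define $\QQ_\sigma$ by
\[
X=h\big(Y,\Psi_{a(Y)}(\sigma U')\big),\qquad Y\sim k_0\ \text{ and }\ U'\sim q\ \text{ independent}.
\]
Its QPE at $x=h(y,e)$ is $h_y+a'(y)\,h_e\,w_\sigma(e)$. So its roughness is $O(1)$ on compact sets.

Given $Y=y$, the variable $V$ is obtained by moving $U'$ for time $\sigma a(y)$ along $P_\sigma(v)=P(v)\theta(\sigma v)$. Let $\mathsf T_t$ be the unitary group on $L^2(\R)$ that transports square roots of densities along $P_\sigma$. Then
\[
\mathsf T_t\sqrt q-\sqrt q=-\frac12\int_0^t\mathsf T_{t'}\big(\sqrt q\,\cD P_\sigma\big)\,dt'.
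\]
We have $\cD P_\sigma\to\cD P$ in $L^2(q)$, since $|\sigma\theta'(\sigma v)P(v)|\le C|v|\bm1\{|v|\ge1/\sigma\}$. Also, $\mathsf T_t$ tends strongly to the identity as $t,\sigma\to0$. This is clear on compactly supported continuous functions and extends by unitarity. Hence
\begin{equation}\label{eq:Q}
\sqrt{d\QQ_\sigma/d\PP_0}=1+\tfrac\sigma2\,a(y)\,\xi(v)+o(\sigma)\quad\text{in }L^2(\PP_0).
\end{equation}
Together with \eqref{eq:P}, this gives
\begin{equation}\label{eq:gap}
4\sigma^{-2}H^2(\PP_\sigma,\QQ_\sigma)\to\|S\otimes U-a\otimes\xi\|^2=J\cN+\|S-a\|^2\|\xi\|^2.
\end{equation}
Choose $a$ so that the last term is at most $\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}

\begin{proof}[Proof of (i)]
We use local asymptotic normality \citep[Lemma 25.14]{vdV1998}. If $\sqrt n(\sqrt{d\QQ_n/d\PP_0}-1)\to\Lambda/2$ in $L^2(\PP_0)$, then under $\PP_0$ the log-likelihood ratio of $n$ observations is $n^{-1/2}\sum_i\Lambda(Y_i,V_i)-\|\Lambda\|^2/2+o_P(1)$. By \eqref{eq:P} and \eqref{eq:Q}, this applies to both families, with $\Lambda_1=\sqrt\lambda\,S\otimes U$ and $\Lambda_2=\sqrt\lambda\,a\otimes\xi$. In particular, $\PP_\sigma^n$ and $\QQ_\sigma^n$ are mutually contiguous.

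The sum of the two error probabilities is at least the $\PP_0^n$-expectation of the smaller of the two likelihood ratios. By the central limit theorem and Fatou's lemma, its lower limit is at least the corresponding value for a Gaussian shift. That value is $2\Phi(-\|\Lambda_1-\Lambda_2\|/2)$. Now apply \eqref{eq:gap}.
\end{proof}

For the upper bounds, first fix $M$ and $r$. Regard $Z$ as a function on $\R^\ell$. It is bounded, symmetric and invariant under increasing affine maps. For independent $U_1,\dots,U_\ell\sim q$, let $\zeta$ and $\Sigma$ be the mean and covariance of $Z(\bm U)$, and put
\[
\varphi(u)=\E Z(u,U_2,\dots,U_\ell)-\zeta,\qquad D(\bm u)=Z(\bm u)-\zeta-\sum_i\varphi(u_i),\qquad\delta^2=\E|D(\bm U)|^2.
\]
For any densities $\rho_1,\dots,\rho_\ell$, expanding the product of the factors $q+(\rho_i-q)$ gives
\begin{equation}\label{eq:multi}
\int Z\,\rho_1\otimes\dots\otimes\rho_\ell=\zeta+\sum_i\int\varphi\rho_i+O\Big(\sum_i\|\rho_i-q\|_1^2\Big).
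\end{equation}
By translation invariance, $\varphi(u)+\zeta=\int Z(0,\bm w)\prod_{i\ge2}q(w_i+u)\,d\bm w$. Since $q'\in L^1$, the function $\varphi$ has a bounded continuous derivative. Taking every $\rho_i=q(\cdot-a)$ in \eqref{eq:multi} shows that $\E\varphi(U+a)=O(a^2)$. Hence
\begin{equation}\label{eq:orth}
\E\varphi'(U)=0.
\end{equation}

The next lemma treats both directions at once. Write $R=\varrho(T,\sigma\Xi)$, where $(T,R,\Xi,\varrho)$ is either $(X,Y,U,f)$ or $(Y,X,V,h)$. Let $I_1,\dots,I_M$ be the consecutive intervals of probability $1/M$ under the limiting density of $T$, which is $p$ or $k_0$.

\begin{lemma}[Block Expansion]\label{lem:block}
Let $\sigma\to0$ with $n\sigma^2$ bounded away from zero. Under $\PP_\sigma$, we have $\hat\Sigma\to\Sigma$ in probability, and for $1<j<M$,
\[
\sqrt N(\bar Z_j-\zeta)=G_j+\cE_j+o_P(\sigma\sqrt n),\qquad G_j=\frac1{\sqrt N}\sum_{i=1}^n\bm1\{T_i\in I_j\}\,\varphi(\Xi_i),
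\]
where $\limsup_n\E|\cE_j|^2\le\delta^2$.
\end{lemma}

\begin{proof}
Condition on $\cT=(T_1,\dots,T_n)$. The blocks are then fixed, and the $\Xi_i$ are independent with some densities $\rho_i$. Put
\[
d_i=\|\rho_i-q\|_1,\qquad\epsilon_i=\E[\min(1,\sigma^2\Xi_i^2)\mid\cT],\qquad\Delta_i=(T_i-t)/\sigma,
\]
where $t$ is the least value of $T$ in the block of $i$. By \eqref{eq:P} and \eqref{eq:cond}, $\E d_i^2=O(\sigma^2)$. Also $\E\epsilon_i=O(\sigma^2)$.

With probability tending to one, the retained $T_i$ lie in a fixed compact interval. We work on this event, and all averages below are over retained observations or blocks. The ranges of the blocks are disjoint, so the average of $\Delta_i$ is $O(1/(n\sigma))=O(\sigma)$. The density of $T$ is bounded below on the interval, uniformly for small $\sigma$. So the largest spacing is $O_P(n^{-1}\log n)$, and $\max\Delta_i=o_P(1)$.

\emph{Step 1: removing the mechanism.} There is a smooth function $c$ such that $\varrho(t',e)=\varrho\big(t,e+(t'-t)c(t,t',e)\big)$. Put $c_i(e)=c(t,T_i,e)\theta(e)$. These functions and their first derivatives are uniformly bounded. Define
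\[
\Theta_i(v)=v+\Delta_ic_i(\sigma v),\qquad\tilde\Xi_i=\Theta_i(\Xi_i).
\]
Then $R_i=\varrho(t,\sigma\tilde\Xi_i)$ whenever $|\sigma\Xi_i|\le1$. By \eqref{eq:distort}, in each block
\begin{equation}\label{eq:remove}
\E\big[|Z(\bm R)-Z(\tilde{\bm\Xi})|\ \big|\ \cT\big]\le C\sum_i(\epsilon_i+\sigma^2).
\end{equation}
For small $\Delta_i$, the map $\Theta_i$ is a diffeomorphism, and $\|(q\circ\Theta_i)\Theta_i'-q\|_1\le C\Delta_i$ because $q'\in L^1$. So the conditional density $\tilde\rho_i$ of $\tilde\Xi_i$ satisfies
\begin{equation}\label{eq:tv}
\|\tilde\rho_i-q\|_1\le d_i+C\Delta_i.
\end{equation}

\emph{Step 2: the bias.} We have $|\varphi\circ\Theta_i-\varphi|\le C\Delta_i$. By dominated convergence, uniformly in $i$,
\[
\int\varphi\tilde\rho_i-\int\varphi\rho_i=\int(\varphi\circ\Theta_i-\varphi)\rho_i=\Delta_i\big(c_i(0)\,\E\varphi'(U)+o_P(1)+O(d_i)\big).
\]
The leading term vanishes by \eqref{eq:orth}. For each block put $D^*=Z(\bm R)-\zeta-\sum_i\varphi(\Xi_i)$. Combining the last display with \eqref{eq:multi}, \eqref{eq:remove} and \eqref{eq:tv} gives
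\[
\big|\E[D^*\mid\cT]\big|\le C\sum_i\big(\epsilon_i+\sigma^2+d_i^2+o_P(1)\Delta_i\big).
\]
The average of this bound over the blocks is $o_P(\sigma)$.

\emph{Step 3: the variance.} Let $\cE_j$ be $N^{-1/2}$ times the sum of $D^*-\E[D^*\mid\cT]$ over the blocks of bin $j$. By \eqref{eq:remove}, \eqref{eq:tv} and the Lipschitz property of $\varphi$,
\[
\E\big[|D^*|^2\mid\cT\big]\le\delta^2+C\sum_i(\epsilon_i+\sigma^2+d_i+\Delta_i).
\]
The blocks are conditionally independent, and $D^*$ is always bounded. Hence $\limsup\E|\cE_j|^2\le\delta^2$. In the same way, the conditional first and second moments of $Z(\bm R)$ converge on average to those of $Z(\bm U)$. Chebyshev's inequality then gives $\hat\Sigma\to\Sigma$.

\emph{Step 4: the bin boundaries.} We have proved the expansion with the sum in $G_j$ taken over the observations in bin $j$. This index set differs from $\{i:T_i\in I_j\}$ in $o_P(n)$ indices, which are determined by $\cT$. The signed sum of $\varphi(\Xi_i)$ over them has conditional variance $o_P(n)$. By Cauchy--Schwarz, its conditional mean is at most $C(o_P(n)\sum_id_i^2)^{1/2}=o_P(n\sigma)$. After division by $\sqrt N$, it is $o_P(\sigma\sqrt n)$.
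\end{proof}

\begin{lemma}[Large Blocks]\label{lem:large}
Fix $M$ and let $r\to\infty$. Then $\ell\varphi\to\bm\iota_M$ in $L^2(q)$, $\ell\Sigma\to\E[\bm\iota_M\bm\iota_M^\intercal]$, and $\ell\delta^2\to0$.
\end{lemma}

\begin{proof}
The order statistic $U_{(jr)}$ is the empirical $j/M$-quantile of the block. Let $z_*$ be the vector of population cross-ratios. The asymptotic linearity of sample quantiles \citep[Corollary 21.5]{vdV1998} and the delta method give
\[
\sqrt\ell\,(Z(\bm U)-z_*)-\ell^{-1/2}\sum_i\bm\iota_M(U_i)\to0
\]
in probability. We also have $|Z(\bm U)-z_*|\le C\sup|F_\ell-F|$, where $F_\ell$ is the empirical distribution function. So fourth moments are bounded by the Dvoretzky--Kiefer--Wolfowitz inequality, and the convergence holds in $L^2$. We may therefore replace $z_*$ by $\zeta$. Finally, $\sum_i\varphi(U_i)$ is the orthogonal projection of $Z(\bm U)-\zeta$ onto sums of functions of one variable. Projections are contractions, so the three claims follow.
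\end{proof}

\begin{proof}[Proof of (ii) and (iii)]
Mark the two directions by arrows. Reverse the numbering of the bins of $Y$, so that $I_j^{\gets}=m(I_j^{\to})$. Let $S_j$ be the mean of $S$ on $I_j^\gets$ under $k_0$, and let $\bar S$ be the average of $S_2,\dots,S_{M-1}$. Put
\[
J_M=\frac1M\sum_{j=2}^{M-1}(S_j-\bar S)^2 .
\]
Martingale convergence in $L^2$ gives $J_M\to J$. Take $M$ so large that $J_M\cN_M>0$, and $r$ so large that $\Sigma$ is invertible.

Work first under $\PP_\sigma$. Both $G_j^\to$ and $G_j^\gets$ are sums of bounded i.i.d.\ terms, and corresponding terms differ with probability $o(1)$. So their difference has variance $o(1)$. The mean of $G_j^\to$ is zero, and \eqref{eq:P} gives the mean of $G_j^\gets$. Thus
\begin{equation}\label{eq:shift}
G_j^\gets=G_j^\to+\sigma\sqrt{n\ell/M}\;S_j\,\E[U\varphi(U)]+o_P(\sigma\sqrt n).
\end{equation}
The $G_j^\to$ converge jointly to independent centered Gaussians with covariance $\ell\,\E[\varphi\varphi^\intercal]$.

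Apply the linear map $(z_j)_j\mapsto(\Sigma^{-1/2}(z_j-\bar z))_j$ to the expansions of Lemma~\ref{lem:block}. Write $G$, $\cE^\to$ and $\cE^\gets$ for the images of $(G_j^\to)$, $(\cE_j^\to)$ and $(\cE_j^\gets)$. Then
\begin{equation}\label{eq:W}
\begin{aligned}
\sqrt{W_{X\to Y}}&=|G+\cE^\to|+o_P(\sigma\sqrt n),\\
\sqrt{W_{Y\to X}}&=|G+\sigma\sqrt n\,\mu+\cE^\gets|+o_P(\sigma\sqrt n),
\end{aligned}
\end{equation}
where $\mu_j=M^{-1/2}(S_j-\bar S)\,(\ell\Sigma)^{-1/2}\,\E[U\ell\varphi(U)]$.

Now let $r\to\infty$ and use Lemma~\ref{lem:large}. The vector $\mu$ converges to some $\mu_*$ with $|\mu_*|^2=J_M\cN_M$. In both directions, $\limsup_n\E|\cE|^2\le C\ell\delta^2\to0$. The limit law of $G$ converges to that of a standard Gaussian vector $G_*$ on the subspace $\{\sum_jz_j=0\}$, which contains $\mu_*$.

If $\lambda=\infty$, divide \eqref{eq:W} by $\sigma\sqrt n$. The two limits in probability are $0$ and $|\mu|$, and $|\mu|>0$ for large $r$. This proves (iii).

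If $\lambda<\infty$, let $n\to\infty$ and then $r\to\infty$. The error probability has upper limit at most
\[
\Pr\big(|G_*|\ge|G_*+\sqrt\lambda\,\mu_*|\big)=\Phi\big(-\tfrac12\sqrt{\lambda J_M\cN_M}\big).
\]
Letting $M\to\infty$ proves (ii) under $\PP_\sigma$.

By contiguity, \eqref{eq:shift} and \eqref{eq:W} also hold under $\QQ_\sigma$, and the terms $\cE$ still vanish in probability in the iterated limit. By \eqref{eq:Q}, the $G_j^\gets$ are asymptotically Gaussian under $\QQ_\sigma$ with the same covariance as before. After the linear map, their limiting mean is $O(|\E[\xi\,\ell\varphi]|)$. As $r\to\infty$, $\E[\xi\,\ell\varphi]$ tends to $\E[\xi\bm\iota_M]$, which is zero by Lemma~\ref{lem:complete}. So now $G+\sqrt\lambda\mu$ converges to $G_*$, and the two statistics exchange roles. The limiting error probability is at most $\Pr(|G_*|\ge|G_*-\sqrt\lambda\mu_*|)$, which has the same value.
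\end{proof}

\section{Discussion on Causal Ordering}

\subsection{Proofs for Section~\ref{sec:dag}}

\begin{proof}[Proof of Theorem~\ref{thm:dag}]
If $j$ has no child in $A$, it has no descendant there. Its QPE is then zero if $j$ is a root, and is given by \eqref{eq:qpe} otherwise. In both cases it does not depend on $\sigma$.

Suppose that $j$ has a child in $A$, and let $i$ be its last child in $A$ in some causal order. We choose a point $\bm z\in\mathcal M$ below. There are finitely many pairs $(A,j)$, so a large cube contains all these points in its interior. Suppose, for a contradiction, that the roughness is $o(1/\sigma)$ along a sequence.

Write $x=x_j$ and $y=x_i$, and freeze the other coordinates at $\bm z$. Let $\chi$ be the component of the QPE that corresponds to $y$. The factors of the joint density of $\bm X_A$ that contain $x$ belong to $j$ and to its children. By the choice of $i$, only the factor of $i$ among them contains $y$. Let $\Lambda(x,y)$ be the logarithm of their product. By \eqref{eq:qpe},
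\begin{equation}\label{eq:leaf}
\Lambda_y+\chi\Lambda_x+\chi_x\quad\text{is a function of $y$ alone.}
\end{equation}

\emph{Case 1: $j$ is a root and $i$ is its only child in $A$.} Since $A$ is ancestral, $j\to i$ is the only directed path from $j$ to $i$. Take $\bm z$ from Assumption~\ref{as:dag}(iii). The other parents of $i$ do not descend from $j$, so we may arrange that $z_j=x_0$. Then \eqref{eq:leaf} is \eqref{eq:back} for the frozen bivariate model. Lemma~\ref{lem:rigid} shows that $q_i$ is Pearson, a contradiction.

\emph{Case 2: $j$ is not a root, or has another child in $A$.} A finite intersection of open dense sets is nonempty, so we can choose $\bm z\in\mathcal M$ at which all edge derivatives are nonzero. Let $B$ consist of the other children of $j$ in $A$, together with $j$ if it is not a root. Then $B$ is nonempty. For $l\in B\cup\{i\}$, the inverse mechanism $g_l$ vanishes at $\bm z$, and $\alpha_l=\partial_xg_l(\bm z)\ne0$. Put $\beta=\partial_yg_i(\bm z)>0$ and $s_l=q_l'/q_l$.

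Substitute $x=z_j+\sigma u$ and $y=z_i+\sigma v$. Locally uniformly in $(u,v)$, we have $\sigma\Lambda_x=O(1)$ and
\[
\sigma^2\Lambda_{xy}\to\alpha_i\beta\,s_i'(\alpha_iu+\beta v),\qquad
\sigma^2\Lambda_{xx}\to\alpha_i^2\,s_i'(\alpha_iu+\beta v)+\Omega(u),
\]
where $\Omega(u)=\sum_{l\in B}\alpha_l^2s_l'(\alpha_lu)$. The roughness bound gives $\chi=\chi(\bm z)+o(1)$, $\sigma\chi_x=o(1)$ and $\sigma\chi_{xx}=o(1)$.

Differentiating \eqref{eq:leaf} in $x$ gives $\Lambda_{xy}+\chi\Lambda_{xx}+\chi_x\Lambda_x+\chi_{xx}=0$. Multiply by $\sigma^2/(1+|\chi(\bm z)|)$. Along a subsequence, $(1,\chi(\bm z))/(1+|\chi(\bm z)|)$ converges to some $(a_0,a_1)\ne0$, and therefore
\[
\alpha_i(a_0\beta+a_1\alpha_i)\,s_i'(\alpha_iu+\beta v)+a_1\Omega(u)=0\quad\text{for all }u,v.
\]
Since $q_i$ is not Gaussian, $s_i'$ is not constant. Varying $v$ shows that $a_0\beta+a_1\alpha_i=0$. This forces $a_1\ne0$, and hence $\Omega\equiv0$. So $\prod_{l\in B}q_l(\alpha_lu)^{1/|B|}$ is the exponential of an affine function of $u$. But this product is integrable over $\R$ by H\"older's inequality, a contradiction.

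It remains to prove the claim about orders. Every initial segment of a causal order is ancestral, and its last node has no child in it. In any other order, take the last node that has a child among its predecessors. No later node has a child in the initial segment ending at this node. That segment is therefore ancestral, and the lower bound applies to it.
\end{proof}

\end{document}
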